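# Barriers to small-space and parallel biobjective shortest path algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biobjective Dijkstra algorithm of Sedeño-Noda and Colebrook computes the $N$ non-dominated points of the one-to-all Biobjective Shortest Path (BSP) problem in output-polynomial time, and it stores all of them. We ask whether this memory can be saved and whether the computation can be parallelized. We first prove that the Pareto fronts of a series-parallel network can reproduce, with one label per state, the breadth-first exploration of any circuit-described state space of polynomial depth. Consequently, under a conjecture of Pilipczuk and Wrochna, no deterministic algorithm combines output-polynomial time with polynomial working space. Unconditionally, in a model of labeling methods that discard and recompute permanent labels, output-polynomial time requires $\Omega(N)$ stored items. Finally, the problem is in NC with at most two labels per node and is P-complete with three. In the latter case, $P$ processors that add, subtract and compare costs need $\Omega(n/\log(P+1))$ rounds on networks with $n$ nodes.

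*Keywords:* Network optimization; Biobjective path problems; Output-sensitive complexity; Time-space trade-offs; P-completeness

## 1. Introduction

In a directed network with two non-negative costs per arc, the one-to-all *biobjective shortest path* (BSP) problem asks for the non-dominated cost vectors of the paths from an origin to each node. The one-to-one problem asks only for those of one destination. The answer may be exponentially large (Hansen, 1980). Labeling methods such as that of Martins (1984) are therefore measured against the total number $N$ of non-dominated points and the largest number $N_{\max}$ at one node.

The BDijkstra algorithm of Sedeño-Noda and Colebrook (2019) holds a single candidate label for each node. With $n$ nodes and $m$ arcs, it takes $O(N\log n+mN_{\max})$ time and $O(N+m+n)$ space. Its authors describe this space as minimal, and they propose parallelization as future work.

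Minimality is immediate if the whole one-to-all output must remain in memory. It is far from immediate if labels can be written out and forgotten, or if only one destination matters. Apart from the permanent labels, BDijkstra uses just $O(n+m)$ words, so one may hope to recompute those labels on demand. Related problems do allow such savings. The Pareto sum of two fronts can be streamed in linear working space (Funke, Hespe, Sanders, Storandt, & Truschel, 2024), and the knapsack problem can be solved in pseudo-polynomial time and polynomial space (Lokshtanov & Nederlof, 2010).

The hardness results for the BSP problem that we know of concern sequential time. Bökler, Ehrgott, Morris, and Mutzel (2017) show that, unless P = NP, the one-to-one problem cannot be solved in time polynomial in its own input and output. Abboud, Bringmann, Hermelin, and Shabtay (2017) relate its pseudo-polynomial complexity to satisfiability. Neither result restricts an algorithm that is allowed time polynomial in $N$.

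This work gives lower bounds for such algorithms. The main construction (Theorem 1) turns a state-space search into a series-parallel network in which *every* front is small whenever few states are reachable. Together with two further constructions, it yields the following results, where $L$ is the input length.

1. Under the conjecture of Pilipczuk and Wrochna (2018), no deterministic algorithm runs in time $(N+L)^{O(1)}$ and space $N^{o(1)}L^{O(1)}$, for a computable $o(1)$ term. This holds even for one-to-one instances whose answer has at most three points (Theorem 2).
2. Unconditionally, methods that certify their labels by the recurrence underlying BDijkstra need $\Omega(N)$ stored items to finish in output-polynomial time, whatever they choose to discard and recompute (Theorem 3). In this model the space bound of BDijkstra is optimal up to a constant factor.
3. The problem is in NC for $N_{\max}\le2$ and P-complete for $N_{\max}\le3$ (Theorem 4). With three labels per node, polynomially many processors that add, subtract and compare need $\Omega(n/\log n)$ rounds (Theorem 5). Thus the $n$ phases of the parallel method of Sanders and Mandow (2013) cannot be replaced by substantially fewer rounds of this kind.

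The closest earlier construction is that of Bökler et al. (2017), who add two paths to the destination in order to dominate all infeasible knapsack solutions. We place such paths at every node, and we order the constraints so that an invalid partial solution is dominated at its first error. Encoding constraints as digits goes back to Karp (1972). Karloff and Ruzzo (1989) used rapidly decreasing numbers to prove that the superincreasing knapsack problem is P-complete, and Theorem 4(b) is a close relative of their result. What we add is control of all the intermediate fronts, with computations merging as soon as they reach the same state.

Section 2 fixes the notation. Section 3 proves the simulation theorem. Sections 4 and 5 treat space and parallel time, respectively, and Section 6 closes with open questions.

## 2. The biobjective shortest path problem

Let $G=(V,A)$ be a directed network with origin $s$ and destination $t$. Each arc $e$ has a cost $c_e=(c_e^1,c_e^2)$, and the cost of a path is the sum of its arc costs. Except in Section 5.2, costs are non-negative integers written in binary, and $L$ is the length of the input. Vectors are compared componentwise.

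**Definition 1.** The *front* $Y_v$ of node $v$ is the set of minimal cost vectors of $s$-$v$ paths. Its elements are called non-dominated points, or labels. We write $N_v=|Y_v|$, $N=\sum_vN_v$ and $N_{\max}=\max_vN_v$.

All the networks that we construct are acyclic. For them, $Y_s=\{(0,0)\}$ and

$$Y_v=\text{the minimal elements of }\bigcup_{e=(u,v)\in A}(Y_u+c_e)\qquad(v\ne s).\tag{1}$$

**Definition 2.** A one-to-all algorithm writes each pair $(v,y)$ with $y\in Y_v$ exactly once, in any order, to a write-only output. It is *output-polynomial* if its time is $(N+L)^{O(1)}$. Its *space* is its working memory, and *polynomial space* means $L^{O(1)}$ bits.

Algorithms are deterministic. The symbol $N$ always denotes the one-to-all count, also for one-to-one instances. *Series-parallel* means two-terminal series-parallel with terminals $s$ and $t$.

We use parallel arcs for convenience. Subdividing an arc creates a node whose front is a translate of the front of the arc's tail. In our networks, subdividing all parallel arcs preserves $N_{\max}$ and multiplies $n$ and $N$ by at most a constant.

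## 3. Simulating a search by Pareto fronts

### 3.1. Programs and signatures

A *program* is a sequence of gates $1,\dots,r$. Gate $i$ has at most two inputs, which are earlier gates, and a non-empty relation $\rho_i\subseteq\{0,1,2\}\times\{0,1\}$. Let $a_{ki}$ be the number of times that gate $k$ is an input of gate $i$. A *run of length $i$* is a vector $x\in\{0,1\}^i$ such that

$$\Big(\sum_{k<j}a_{kj}x_k,\;x_j\Big)\in\rho_j\qquad\text{for all }j\le i.$$

We use five kinds of gates.

| Gate | Inputs | Relation |
|---|---|---|
| constant $b$ | 0 | $\{(0,b)\}$ |
| free | 0 | $\{(0,0),(0,1)\}$ |
| copy | 1 | $\{(0,0),(1,1)\}$ |
| test | 1 | $\{(1,1)\}$ |
| NAND | 2 | $\{(0,1),(1,1),(2,0)\}$ |

For $0\le i\le r$ put

$$q_i=8^{r-i},\qquad \sigma_i=1+2\sum_{1\le j\le i}q_j,\qquad \tau_i=2\sum_{i<j\le r}q_j,$$

and let $U=\sigma_r+1$. Since $\tau_i=2(q_i-1)/7$, we have

$$\sigma_i+\tau_i+1=U,\qquad 2\tau_i<q_i.\tag{2}$$

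The *signature* of a vector $x\in\{0,1\}^i$ is

$$\varphi_i(x)=\sum_{j>i}q_j\sum_{k\le i}a_{kj}x_k\ \in[0,\tau_i].$$

Its octal digits record what the first $i$ gates contribute to each later gate. A value that will not be read again leaves no trace in the signature.

Let $f_i=\sum_{j>i}a_{ij}q_j$, so that $0\le f_i\le\tau_i$. For $x\in\{0,1\}^{i-1}$, $b\in\{0,1\}$ and $d^*=\sum_{k<i}a_{ki}x_k$, the definitions give

$$\varphi_{i-1}(x)+bf_i=d^*q_i+\varphi_i(x,b).\tag{3}$$

### 3.2. The network of a program

The network has nodes $s,v_0,\dots,v_r$, with $t=v_r$, and the following arcs.

- One arc $(s,v_0)$ of cost $(1,1)$.
- For each $i\ge1$ and each $(d,b)\in\rho_i$, an arc $(v_{i-1},v_i)$ of cost $(2q_i+\delta,\,2q_i-\delta)$, where $\delta=bf_i-dq_i$.
- For each $i\ge0$, two arcs $(s,v_i)$ of costs $(U,0)$ and $(0,U)$. We call these two points the *guards*.

Since $|\delta|\le2q_i$, all costs are non-negative. The network is series-parallel: stage $i$ appends a bundle of arcs in series and then adds the two guard arcs in parallel.

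Taking the arc $(d,b)$ amounts to guessing that the inputs of gate $i$ sum to $d$. The next lemma shows that a guard eliminates a wrong guess at once.

**Lemma 1.** *For $0\le i\le r$,*

$$Y_{v_i}=\{(U,0),(0,U)\}\cup\big\{(\sigma_i+\varphi_i(x),\ \sigma_i-\varphi_i(x)) : x\text{ is a run of length }i\big\},$$

*and the points of the second set have both coordinates in $[1,U-1]$.*

**Proof.** For $i=0$ the second set is $\{(1,1)\}$, and the claim holds. Let $i\ge1$ and apply (1). Extending a guard at $v_{i-1}$ gives a point at least as large as the same guard at $v_i$, so these extensions can be ignored.

Take the point of a run $x$ of length $i-1$ and extend it by the arc $(d,b)$. By (3), the result is $(\sigma_i+\psi,\sigma_i-\psi)$, where

$$\psi=(d^*-d)q_i+\varphi_i(x,b).$$

*Case 1: $d\ne d^*$.* By (2), $|\psi|\ge q_i-\tau_i\ge\tau_i+1$. One coordinate is therefore at least $U$. The other is positive, because arc costs are non-negative. Hence a guard dominates the point.

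*Case 2: $d=d^*$.* Then $(x,b)$ is a run and $\psi$ is its signature. Every run of length $i$ arises in this way. Both coordinates are positive and at most $\sigma_i+\tau_i=U-1$, so the point is incomparable with both guards.

All points of Case 2 have coordinate sum $2\sigma_i$, so none dominates another. □

### 3.3. The simulation theorem

**Definition 3.** A *search system* consists of an initial state $z_0\in\{0,1\}^w$, a horizon $T$ written in unary, and a NAND circuit

$$C:\{0,1\}^w\times\{0,1\}^\kappa\to\{0,1\}^w\times\{0,1\}.$$

The second argument is a choice, and the last output says whether that choice is allowed. The reachable sets are $R_0=\{z_0\}$ and

$$R_j=\{z' : C(z,y)=(z',1)\text{ for some }z\in R_{j-1},\ y\in\{0,1\}^\kappa\}.$$

**Theorem 1.** *From a search system one can construct in polynomial time a series-parallel network, with distinguished nodes $u_0,\dots,u_T$, such that:*

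*(a) $N_{\max}\le2^\kappa\max_{0\le j\le T}|R_j|+2$;*

*(b) apart from the two guards, $Y_{u_j}$ has exactly one point for each state of $R_j$, and the state can be recovered from the point in polynomial time;*

*(c) $N_t=3$ if $R_T\neq\emptyset$, and $N_t=2$ otherwise.*

**Proof.** Form a program that starts with $w$ constant gates holding $z_0$ and continues with $T$ blocks. Each block consists, in this order, of $w$ copy gates that read the current state, $\kappa$ free gates, the gates of $C$, and a test of the last output of $C$. The other outputs of $C$ form the new current state. After the last block, add $w$ copy gates that read the final state.

Take the network of this program. It has $O(r)$ arcs and its costs have $O(r)$ bits, where $r$ is polynomial in the size of the system.

Let $i_0=w$, let $i_j$ be the last gate of block $j$, and put $u_j=v_{i_j}$. By induction on $j$, the current states of the runs of length $i_j$ are exactly the elements of $R_j$. Among the gates after $i_j$, only the next $w$ copy gates read a gate numbered at most $i_j$. Hence a run of length $i_j$ with current state $z$ has signature

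$$\sum_{k=1}^{w}z_k\,q_{i_j+k}.$$

This number depends only on $z$, and its octal digits display $z$. Lemma 1 now gives (b).

Within block $j+1$, the signature of a run is determined by its state $z\in R_j$ and the free bits of that block. It therefore takes at most $2^\kappa|R_j|$ values. Within the final copy gates, it is determined by a state of $R_T$. Within the initial constants there is only one run of each length. This proves (a).

Finally, $\varphi_r=0$, and a run of length $r$ exists exactly when $R_T\ne\emptyset$. This proves (c). □

The bound in (a) depends on the number of states actually reached, which may be far smaller than $2^w$.

## 4. Lower bounds on space

### 4.1. Arbitrary algorithms

Some hypothesis is needed here. If P = NP, the successor of a point in a front can be found in polynomial time by binary search. All fronts can then be listed in output-polynomial time and polynomial space.

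In the Longest Common Subsequence (LCS) problem we are given $k$ non-empty strings of total length $M$, and we seek a longest subsequence common to all of them. Dynamic programming solves it with a table of at most about $M^k$ entries. The following statement is known as the Slice-wise Polynomial Space Conjecture.

**Conjecture 1** (Pilipczuk & Wrochna, 2018, Conjecture 1). For no computable function $F$ can LCS be solved simultaneously in time $M^{F(k)}$ and space $F(k)M^{O(1)}$.

**Theorem 2.** *Suppose that an algorithm computes $N_t$ in time $(N+L)^{O(1)}$ on series-parallel networks with $N_t\le3$.*

*(a) If it uses space $N^\alpha L^{O(1)}$ for a constant $\alpha\ge0$, then LCS can be solved in time $M^{O(k)}$ and space $M^{\alpha k+O(1)}$.*

*(b) If it uses space $N^{1/g(N)}L^{O(1)}$ for a computable, non-decreasing, unbounded function $g$ with positive integer values, then Conjecture 1 is false.*

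*In particular, under Conjecture 1 the one-to-all BSP problem has no output-polynomial algorithm with polynomial space.*

**Proof.** Assume $M\ge2$. We first decide whether the strings have a common subsequence of a given length $T\le M$.

A state is a tuple of $k$ positions, one in each string, initially all zero. A choice of $\kappa=\lceil\log_2M\rceil$ bits names a letter. The transition advances every position to the next occurrence of that letter, and it is disallowed if some string has none. A circuit for this transition can be built in time $M^{O(1)}$, with an exponent independent of $k$.

We have $|R_j|\le M^k$ for all $j$, and $R_T\ne\emptyset$ exactly when the required subsequence exists. By Theorem 1, the value of $N_t$ decides the question in a network with

$$L\le M^\gamma,\qquad N\le M^{k+\gamma},$$

where $\gamma$ is an absolute constant. Polynomially many such decisions, made on suffixes of the strings and reusing space, find the optimal length and then an optimal subsequence letter by letter. The total time is $M^{O(k)}$, and (a) follows.

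For (b) it remains to bound $N^{1/g(N)}$. Let $M_k$ be the least positive integer with $g(M_k)\ge k$. It is computable from $k$. If $N<M_k$, then $N^{1/g(N)}<M_k$. Otherwise $N^{1/g(N)}\le N^{1/k}\le M^{1+\gamma}$. The space is thus $M_k\cdot M^{O(1)}$, which contradicts Conjecture 1.

A one-to-all algorithm determines $N_t$ if we count its outputs at $t$. This gives the last assertion. □

For comparison with (a), the best improvement to the memory of the LCS dynamic program reported by Pilipczuk and Wrochna is $O(M^{k-1})$. Any $\alpha<1$ would beat this for all large $k$.

Theorem 1 has two further consequences, neither of which uses Conjecture 1. The first concerns running times beyond polynomial in $N$.

**Corollary 1.** *Suppose that $N_t$ can be computed on series-parallel networks in polynomial space and time $N^{o(\log n)}L^{O(1)}$. Let a nondeterministic Turing machine run in polynomial time and space $S(M)\ge\log_2M$ on inputs of length $M$. Then its language can be decided deterministically in polynomial space and time $2^{o(S(M)\log M)}$.*

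**Proof.** Take as states the configurations of the machine together with a step counter, and choose a polynomial horizon $T\ge M$ exceeding its running time. Let halted configurations idle, and allow the last transition only from an accepting configuration. Then $\kappa=O(1)$ and $|R_j|\le2^{O(S(M))}$. Theorem 1 gives a network with $M\le n\le L\le M^{O(1)}$ and $N\le2^{O(S(M))}$, in which $N_t$ decides acceptance. □

The simulation of Savitch (1970) takes time $2^{O(S(M)\log M)}$. Pilipczuk and Wrochna (2018) discuss the long-standing difficulty of improving it.

The second consequence concerns enumeration. Call an enumeration problem *traversable* if the following conditions hold:

- its solutions have polynomial length, and one of them can be found in polynomial time;
- a polynomial-time procedure maps each solution to a list of solutions;
- every solution is reached from the initial one by polynomially many moves along these lists.

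Such problems are usually solved by a search that remembers all visited solutions, as in the proximity search of Conte and Uno (2019).

**Corollary 2.** *If the one-to-all BSP problem on series-parallel networks has an output-polynomial algorithm with polynomial space, then so does every traversable enumeration problem.*

**Proof.** Use the solutions, padded to equal length, as states. A choice either selects an entry of the list or keeps the current solution, so $2^\kappa$ is polynomial. Every $R_j$ consists of solutions, and $R_T$ contains all of them for a polynomial $T$. By Theorem 1(a), $N$ is at most a polynomial in the input length times the number of solutions. Run the BSP algorithm, decode each point other than a guard that it outputs at $u_T$, and discard its other outputs. By Theorem 1(b), each solution appears exactly once. □

### 4.2. Discarding and recomputing labels

We now give an unconditional bound for a restricted class of methods. Let $\mathrm{Next}(v,\eta)$ be the lexicographically smallest cost of an $s$-$v$ path whose second cost is less than $\eta$. In an acyclic network,

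$$\mathrm{Next}(v,\eta)=\operatorname*{lex\,min}_{e=(u,v)\in A}\big(\mathrm{Next}(u,\eta-c_e^2)+c_e\big)\qquad(v\neq s).\tag{4}$$

The function *NewCandidateLabel* of BDijkstra takes this minimum over the permanent labels of the predecessors. The direct way to save memory is to discard some of these labels and recover them through (4) when they are needed. The next definition covers every such strategy.

**Definition 4.** A *bound* is a pair $(v,z)$ with $z\in(\mathbb R\cup\{\infty\})^2$. Its *quadrant* is $\{y:y^1<z^1,\ y^2<z^2\}$. The bound is *true* if its quadrant contains no cost of an $s$-$v$ path.

A *derivation* starts with an empty memory and may delete bounds at any time. Each *step* adds a bound $(v,z)$ by one of two rules.

- **(R1)** The quadrant is disjoint from the convex hull of the costs of the $s$-$v$ paths.
- **(R2)** We have $v\ne s$, and for every arc $e=(u,v)$ the memory holds a bound $(u,z_e)$ with $z\le z_e+c_e$.

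The derivation is *complete* if, for every node $v$ and all consecutive points $y,\bar y$ of $Y_v$ with $y^1<\bar y^1$, some step adds a bound $(v,z)$ with $z\ge(\bar y^1,y^2)$.

By induction, every derived bound is true. Completeness says that the method has established at some time that no point is missing between two consecutive labels. Rule (R1) supplies the bounds at $s$, and also all bounds that come from ideal points or weighted sums.

An answer $y=\mathrm{Next}(v,\eta)$ corresponds to the bound $(v,(y^1,\eta))$, with $y^1=\infty$ if there is no such path. An evaluation of (4) is an application of (R2). Suppose that we list the fronts through (4), using a cache of $S$ answers with any replacement rule. The recursion holds at most $m$ pending answers, so we obtain a complete derivation with memory $S+O(m)$.

Without deletions, $N+n$ steps suffice. Indeed, node $v$ has $N_v+1$ maximal true bounds, one for each gap of its front and one at each end, and these can be derived in topological order.

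**Theorem 3.** *For every integer $p\ge1$ there are $\varepsilon>0$ and infinitely many acyclic networks with $N\ge L^p$ on which every complete derivation of at most $N^p$ steps holds more than $\varepsilon N$ bounds at some moment.*

*Consequently, complete derivations cannot achieve both $(N+L)^{O(1)}$ steps and memory $o(N)+L^{O(1)}$ on all acyclic networks.*

The proof makes the dependencies among labels form a stack of expanders much larger than the network itself. We use random cyclic lifts, whose expansion is studied by Agarwal, Chandrasekaran, Kolla, and Madan (2019), and the interval argument for pebbling stacks of graphs (Lengauer & Tarjan, 1982). We prove what we need of both.

Fix $p$. Let $h$ be a sufficiently large power of two, and put $[h]=\{1,\dots,h\}$, $K=h^{3p}$ and $W=hK$. Given shifts $\pi_{ab}\in\{0,\dots,K-1\}$ for $a,b\in[h]$, the *parents* of $(b,x)\in[h]\times\mathbb Z_K$ are the $h$ pairs $(a,x-\pi_{ab})$, $a\in[h]$.

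**Lemma 2.** *The shifts can be chosen so that every set of more than $Wh^{-1/3}$ pairs has more than $W/2$ parents in total.*

**Proof.** Choose the shifts independently and uniformly. Let $\omega$ be a primitive $K$-th root of unity. For $\xi\in\mathbb Z_K$, let $H_\xi$ be the $h\times h$ matrix with $(b,a)$ entry $\omega^{-\xi\pi_{ab}}$.

If $\xi\ne0$, each off-diagonal entry of $H_\xi H_\xi^*$ is a sum of $h$ independent variables of mean zero and modulus one. Apply Hoeffding's inequality to its real and imaginary parts. The entry has modulus greater than $h^{2/3}/2$ with probability at most $4\exp(-h^{1/3}/32)$. There are fewer than $Kh^2$ such entries, so for large $h$ we can fix shifts for which none is that large. Bounding row sums gives

$$\|H_\xi\|^2=\|H_\xi H_\xi^*\|\le h+h^{5/3}/2\le h^{5/3}\qquad(\xi\ne0).$$

For a function $f$ on $[h]\times\mathbb Z_K$, let $\mathcal Af(b,x)$ be the average of $f$ over the parents of $(b,x)$. After a Fourier transform in $x$, the operator $\mathcal A$ acts at frequency $\xi$ as $H_\xi/h$. The matrix $H_0$ has all entries equal to one. Hence, if $f$ has total sum zero, the transform of $\mathcal Af$ vanishes at frequency zero, and Parseval's identity gives $\|\mathcal Af\|^2\le h^{-1/3}\|f\|^2$.

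Suppose that a set $Z$ has parent set $X$ with $|X|\le W/2$. Take $f=\mathbf 1_X-|X|/W$. Then $\|f\|^2\le W/4$, and $\mathcal Af\ge1/2$ on $Z$. Therefore $|Z|\le Wh^{-1/3}$. □

**Proof of Theorem 3.** Put $D=4p(3p+2)+1$ and $\varepsilon=1/(8(D+2)^2)$, and use the shifts of Lemma 2.

*The network.* Begin at $s$ with a chain of pairs of parallel arcs, of costs $(2^i,0)$ and $(0,2^i)$ for $i=0,\dots,\log_2K$, as in Hansen (1980). The paths to its end have the costs $(x,2K-1-x)$, $0\le x<2K$.

Add layers $j=0,\dots,D$, with nodes $(j,a,\beta)$ for $a\in[h]$ and $\beta\in\{0,1\}$. Join the end of the chain to each node of layer 0 at zero cost. For $j\geq1$, join every $(j-1,a,\beta)$ to every $(j,b,\beta')$ by an arc of cost

$$(\pi_{ab}+\beta K,\ \ 2K-\pi_{ab}-\beta K).$$

Every path to layer $j$ has coordinate sum $2(j+1)K-1$. All its possible costs are therefore non-dominated, and a node of that layer has at most $2(j+1)K$ labels. The chain has at most $4K$ labels in total. Hence

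$$W\le N\le4K+2(D+1)(D+2)W\le2(D+2)^2W.$$

Also $L=O(h^2\log h)$ for fixed $p$. For large $h$ we thus have $L^p\le N\le h^{3p+2}$ and $\varepsilon N\le W/4$.

*Cells.* A *cell* is a triple $(j,a,x)$ with $0\le j\le D$, $a\in[h]$ and $0\le x<K$. Put

$$y_j(x)=\big(jK+x,\ (j+2)K-1-x\big),\qquad \mu_j(x)=y_j(x)+(\tfrac12,-\tfrac12).$$

For $j\ge1$, the parents of the cell $(j,b,x')$ are the cells $(j-1,a,x)$ with $x\equiv x'-\pi_{ab}\pmod K$. For such a parent, $K+x'-x$ lies in $[1,2K-1]$, so it equals $\pi_{ab}+\beta K$ for one $\beta\in\{0,1\}$. The arc $e$ from $(j-1,a,\beta)$ to either node $(j,b,\beta')$ then satisfies

$$y_{j-1}(x)+c_e=y_j(x').\tag{5}$$

By induction on $j$, both $y_j(x)$ and $y_j(x)+(1,-1)$ are path costs at each node of layer $j$. They are consecutive points of its front, and $\mu_j(x)$ is their midpoint.

A bound at $(j,a,0)$ or $(j,a,1)$ *covers* the cell $(j,a,x)$ if its quadrant contains $\mu_j(x)$. We record three facts.

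1. A complete derivation covers every cell at some step. This follows from Definition 4.
2. A true bound covers at most one cell. A quadrant containing $\mu_j(x)$ and $\mu_j(\bar x)$ with $x<\bar x$ would also contain the path cost $y_j(\bar x)$.
3. When a step covers a cell of layer $j\ge1$, every parent of that cell is covered by a bound in memory. Rule (R1) cannot apply, since the midpoint lies in the convex hull. The step therefore uses (R2), and the claim follows from (5).

*Counting steps.* Suppose that a complete derivation never holds more than $W/4$ bounds. Let $Q=\lfloor Wh^{-1/3}\rfloor+1$ and $B=\lfloor W/(4Q)\rfloor$. For large $h$ we have $B\ge h^{1/4}$. Call an interval of consecutive steps *$j$-busy* if its steps cover at least $Q$ distinct cells of layer $j$.

Consider a $j$-busy interval with $j\ge1$. By Fact 3 and Lemma 2, more than $W/2$ cells of layer $j-1$ are covered by the memory at some time during the interval. By Fact 2, at most $W/4$ of them are covered at its start. Its steps therefore cover more than $W/4$ distinct cells of layer $j-1$, at most one per step. Cutting the interval after every $Q$ new cells yields $B$ disjoint $(j-1)$-busy intervals.

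By Fact 1, the whole derivation is $D$-busy. Its number of steps is thus at least

$$B^D\ge h^{D/4}>h^{p(3p+2)}\ge N^p.$$

This proves the first assertion. For the second, choose $p$ larger than both exponents hidden in the $O(1)$ terms. On these networks the number of steps is then eventually at most $N^p$, while the memory is $o(N)$, a contradiction. □

One may also allow the memory to hold partly evaluated applications of (R2). Each can be replaced by the at most $n$ bounds that it has used. The theorem then still forces more than $\varepsilon N/n\ge\varepsilon N^{1-1/p}$ stored items. It does not apply to methods that produce no derivation, such as the algebraic method of Lokshtanov and Nederlof (2010). For those we have only the conditional Theorem 2.

## 5. Lower bounds on parallel time

### 5.1. The threshold between two and three labels

Recall that NC is the class of problems solvable in polylogarithmic time with polynomially many processors. A P-complete problem is not in NC unless NC = P.

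**Theorem 4.** *(a) On networks with $N_{\max}\le2$, all fronts can be computed in NC.*

*(b) On series-parallel networks with $N_{\max}\le3$, deciding whether $N_t=3$ is P-complete under logarithmic-space reductions.*

**Proof.** (a) A front with at most two points consists of the optima for the two lexicographic orders. For each order, the optima at all nodes are obtained by $\lceil\log_2n\rceil$ squarings of the cost matrix with zero diagonal, using vector addition and lexicographic minimum.

(b) BDijkstra takes polynomial time on these networks. For hardness we reduce from the evaluation of NAND circuits, which is P-complete (see Greenlaw, Hoover, & Ruzzo, 1995). Write the input values as constant gates, list the NAND gates in topological order, and end with a test of the output.

This program has at most one run of each length, so Lemma 1 gives $N_{\max}\le3$. It has a run of full length exactly when the circuit outputs 1, that is, exactly when $N_t=3$. The octal digits of $q_i$, $f_i$ and $U$ can be read off the program. Each arc cost follows from these numbers by a constant number of additions and subtractions, so the reduction uses logarithmic space. □

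### 5.2. Real costs

Consider $P$ synchronous processors with a shared memory that initially holds the arc costs and any real constants. In one round, each processor performs one copy, addition, subtraction or comparison. The operations, their addresses and the locations of the output may depend arbitrarily on the graph and on the outcomes of all earlier comparisons.

The proof of Theorem 4(a) solves instances with $N_{\max}\le2$ in $O(\log^2n)$ rounds with $O(n^3)$ processors. For three labels we use the interval-counting argument for parallel search (compare Snir, 1985).

**Theorem 5.** *For every $r\ge1$ there is a series-parallel graph with $r+2$ nodes on which, in this model, computing $Y_t$ for non-negative real costs with $N_{\max}=3$ takes at least $r/\log_2(P+1)$ rounds in the worst case.*

**Proof.** Use nodes $s,v_0,\dots,v_r=t$ and a non-integer parameter $\theta\in(0,2^r)$. Join $s$ to $v_0$ at cost $(1,1)$. Join $v_{i-1}$ to $v_i$ by two arcs of costs $(2^{r-i},0)$ and $(0,2^{r-i})$. Join $s$ to every $v_i$ by guard arcs of costs $(1+\theta,0)$ and $(0,1+2^r-\theta)$.

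The paths to $v_i$ that use no guard arc have the costs

$$\big(1+j2^{r-i},\ 1+2^r-(j+1)2^{r-i}\big),\qquad 0\le j<2^i.$$

Such a point escapes domination by the guards exactly when $j2^{r-i}<\theta<(j+1)2^{r-i}$. Thus every $v_i$ has three labels, and the middle label at $t$ has first coordinate $1+\lfloor\theta\rfloor$.

We claim that after $k$ rounds the range $(0,2^r)$ splits, apart from finitely many points, into at most $(P+1)^k$ open intervals on each of which all comparison outcomes are constant and every memory cell is an affine function of $\theta$. This holds for $k=0$. On one such interval, a round tests the signs of at most $P$ affine functions. Each is identically zero or has at most one root, so the interval splits into at most $P+1$ parts. The other operations preserve affine dependence, which proves the claim.

At termination, on each interval an affine function agrees with $1+\lfloor\theta\rfloor$ at all non-integer points. No interval can therefore contain an integer. There must be at least $2^r$ intervals, and the bound follows. □

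## 6. Conclusions

Two additive costs on a series-parallel network can carry out any circuit-described search of polynomial depth, with dominance discarding the invalid steps. An output-polynomial BSP algorithm with polynomial space would therefore refute Conjecture 1 and remove the exponential memory from all traversable enumeration problems. For methods that derive their labels by the BDijkstra recurrence, output-polynomial time requires memory linear in $N$ unconditionally. The obstacle to parallelization appears at three labels per node. All of these are worst-case results, and they do not exclude savings on road networks.

Two questions remain open. The first is whether Conjecture 1 alone implies a space bound of $N^{1-o(1)}$ for arbitrary output-polynomial algorithms. The second comes from Capelli and Strozecki (2017), who ask whether the exponential memory of a polynomial-delay enumeration can always be traded for output-polynomial time. Their setting requires solutions that can be recognized in polynomial time. Without that requirement, an artificial conditional separation is known (Strozecki, 2023), and Theorem 2 supplies one for a classical problem. Non-dominated points are not known to be recognizable in polynomial time, so our results do not settle their question.
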